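# The Critical Horizon of Mean Field Equilibrium in Lottery Nudge Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

A lottery nudge system rewards good behavior with lottery tickets, and is designed by computing a mean field equilibrium (MFE). Since the prize budget is fixed, the participants would gain by jointly ignoring the nudge. We determine, up to constant factors, the horizon at which they can do so in approximate equilibrium. We consider $N$ risk-neutral agents who are randomly regrouped in every round into clusters of fixed size, and who observe only their own prizes. The lottery is anonymous, every set of winners has positive probability, and doing nothing is not an MFE. Let $\lambda$ be the probability that an outcome is erased, either because the agent departs or because the operator secretly voids it. The critical horizon is $\lambda N+\log^2N$. Far below it, every exact or nearly exact Nash equilibrium has small mean field regret, and the nudge works. Far above it, there is an approximate Nash equilibrium in which almost nobody participates. The threshold is $\sqrt N$ when the horizon is set by regeneration, $\log^2N$ for permanent agents, and $N$ when a fixed fraction of outcomes is voided.

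## 1. Introduction

Operators of electricity and transportation networks use lotteries to move demand away from peak periods. In the model of Li et al. [2015], a customer who accepts some discomfort earns coupons. Customers are randomly grouped into clusters, and each cluster draws its prizes using the coupons as tickets. The operator predicts the result by computing an MFE.

This prediction has a weak point. Consider a utility that offers one weekly prize per fifty homes. A home wins with probability $1/50$ if everybody adjusts the thermostat, and also if nobody does. The customers therefore prefer the outcome that makes the program useless. Only the temptation to deviate prevents it, and in a repeated game deviations can be punished.

Mean field analysis dismisses punishment on the ground that one agent cannot move the population. This appears safe here, since opponents change every round and a customer learns only whether she has won. We ask for how long it is safe.

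### 1.1 Mean Field Approximation

The usual justification is propagation of chaos [Graham and Méléard 1994; Iyer et al. 2014]. It follows the set of agents with whom a given agent has had direct or indirect contact. That set grows exponentially, so the argument ends after $O(\log N)$ rounds. It is normally used to show that an MFE is approximately an equilibrium of the finite system. An operator also needs the converse, that the finite system has no very different equilibria.

### 1.2 Prizes as a Conserved Quantity

Each outcome of a lottery is noisy, but the number of prizes is not. If one agent wins a hundred extra prizes, the others together lose exactly a hundred. None of them can notice her own share of the loss. We show that they can nevertheless amplify the total until all of them see it, using the lottery itself to move surplus among themselves. This succeeds unless outcomes leak out of the population's memory too quickly.

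### 1.3 Main Results

Under the assumptions of Section 2, let $H$ be an agent's effective horizon and let $H^*=\lambda N+\log^2N$. Our contributions are as follows.

(1) Whatever strategies the others use, one agent can change the expected value of a Lipschitz population statistic $n$ rounds later by only $O(\sqrt{(n+1)/H^*})$. No continuity or symmetry of strategies is required.

(2) Every $\epsilon$-Nash equilibrium has mean field regret at most $\epsilon+O(\sqrt{H/H^*})$. For a single-prize coupon lottery with distinct coupon values and at least three agents per cluster, small regret forces play to be close, on average over time, to the unique MFE.

(3) For every $\epsilon>0$, if $N$ and $H/H^*$ are large enough, there is a symmetric $\epsilon$-Nash equilibrium with participation at most $\epsilon$. It uses no messages, identities or public signals other than the calendar.

(4) Under regeneration as in Li et al., the critical lifetime is therefore of order $\sqrt N$. Secretly voiding any fixed small fraction of outcomes raises it to order $N$, without changing the mean field game or the expected budget.

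The equilibrium in (3) is approximate. We do not prove that exact equilibria can collude at this horizon.

### 1.4 Related Work

Green [1980] and Sabourian [1990] showed that noisy monitoring makes agents nearly myopic in large repeated games. Pai et al. [2014] give quantitative bounds when the joint vector of signals is differentially private. Sugaya and Wolitzky [2026] relate cooperation to the discount rate and the per-capita channel capacity under independent player-level noise, and give a near converse. These are the closest results that we know. They do not give our threshold: without voiding, the other agents' signals jointly reveal an agent's outcome exactly, at every population size.

Kandori [1992], Ellison [1994] and Deb et al. [2020] sustain cooperation under anonymous matching when agents observe their partners' actions. Doncel et al. [2019] show that folk theorem equilibria need not survive in the mean field limit. Our agents never observe an opponent's action.

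In distributed computing, Boczkowski et al. [2018] prove that one source needs $\Omega(N)$ rounds to inform a population through independently noisy observations. D'Archivio et al. [2024] give a protocol taking $O(N\log N)$ rounds. Our regime with fixed voiding is the analogue of their setting. The other two regimes come from conservation of prizes.

Several of our tools have precedents. Review periods are due to Radner [1981], and collusion based on counts of wins appears in Skrzypacz and Hopenhayn [2004]. Our amplification resembles cancellation and doubling in population protocols [Angluin et al. 2008]. Lemma 5 is related to the "clones" argument of Feldman et al. [2021]. The monotonicity calculation in Theorem 1 follows an idea used for rank-based rewards by Bayraktar and Zhang [2016].

### 1.5 Organization

Section 2 gives the model, and Section 3 states the threshold. Section 4 studies one round of the lottery. Section 5 bounds the influence of an agent, and Section 6 constructs the collusive equilibrium. Section 7 concludes. The proofs are in the Appendix.

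## 2. Finite System and Mean Field Model

**Agents:** There are $N$ slots, each occupied by one agent. Rounds are indexed by $t=0,1,\dots$.

**Actions and Costs:** The finite action set $\mathcal A$ contains a baseline action $0$ of cost $\theta_0=0$. Every other action $a$ has cost $\theta_a>0$. The empirical distribution of actions in round $t$ is $\rho_t$.

**Lottery:** Fix $1\le K<M$, with $M$ dividing $N$, and put $q=K/M$. After actions are chosen, the slots are partitioned uniformly into clusters of size $M$. Each cluster independently selects $K$ winners by a rule that depends on its members' actions and treats the members symmetrically. Every set of $K$ members has probability at least $p_0>0$. We write $y_{i,t}\in\{0,1\}$ for the outcome of slot $i$.

The main example is the *coupon lottery*. Action $a$ earns $r_a>0$ coupons, and winners are drawn without replacement in proportion to their coupons.

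**Voiding and Payoffs:** Each slot is independently voided with probability $\kappa\in[0,1/2]$. Let $z_{i,t}=0$ if slot $i$ is voided, and $z_{i,t}=y_{i,t}$ otherwise. An agent who plays $a$ observes only $z_{i,t}$ and receives $z_{i,t}/(1-\kappa)-\theta_a$. The ordinary lottery has $\kappa=0$.

**Regeneration:** After each round, each agent independently departs with probability $\eta\in[0,1)$. Her replacement knows the parameters and the date, but nothing about past play.

**Horizon:** Agents discount by $\delta\in(0,1]$, and $\beta=\delta(1-\eta)<1$. Define
$$
H=\frac1{1-\beta},\qquad \lambda=1-(1-\eta)(1-\kappa),\qquad H^*=\lambda N+\log^2N .
$$
Note that $\eta H\le1$.

**Nash Equilibrium:** A strategy maps an agent's own history to a mixed action. It may depend on her slot and entry date. Her value is $(1-\beta)\sum_{n\ge0}\beta^n v_n$, where $v_n$ is her expected payoff $n$ rounds after entry, given that she is still present. A profile is an *$\epsilon$-equilibrium* if no agent can raise her value by more than $\epsilon$.

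**Mean Field Equilibrium:** Let $p_a(\rho)$ be the probability that action $a$ wins against $M-1$ independent draws from $\rho$. Put $U_a(\rho)=p_a(\rho)-\theta_a$. An MFE is a distribution $\rho^*$ supported on $\arg\max_aU_a(\rho^*)$. One exists by Nash's theorem for symmetric games.

Let $\mathbf e_a$ be the point mass at $a$. We assume throughout that $\mathbf e_0$ is not an MFE. Thus some action, labeled $1$, satisfies
$$
U_1(\mathbf e_0)>U_0(\mathbf e_0)=q. \tag{1}
$$

**Performance:** Let $\langle f_t\rangle=(1-\delta)\sum_t\delta^t\,\mathbb Ef_t$ if $\delta<1$, and $\langle f_t\rangle=\limsup_n\frac1n\sum_{t<n}\mathbb Ef_t$ if $\delta=1$. The *mean field regret* and the *participation* of a profile are
$$
\mathrm{Reg}=\max_a\big\langle U_a(\rho_t)-\rho_t\cdot U(\rho_t)\big\rangle,\qquad \mathrm{Part}=\big\langle1-\rho_t(0)\big\rangle .
$$
The inequality $\mathrm{Reg}\le0$ is the coarse correlated equilibrium condition of the mean field game.

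### 2.1 Discussion

With the coupon lottery, $\kappa=0$ and $\delta=1$, this is the model of Li et al. with linear utility of surplus and no probability weighting. In that case a win has a fixed value, which we normalize to one. Sections 4 and 5 concern only the law of play and do not depend on preferences.

Independent play of $\rho^*$ is an exact equilibrium for every $N$ and $H$. The question is which other equilibria exist.

Constants $c,C>0$, and those in $O(\cdot)$, depend only on $\mathcal A$, $\theta$, $M$, $K$ and the lottery. A subscript indicates further dependence.

## 3. Critical Horizon

**Theorem 1.** *For every $\epsilon\ge0$, every $\epsilon$-equilibrium satisfies*
$$
\mathrm{Reg}\le\epsilon+C\sqrt{H/H^*},\qquad \mathrm{Part}\ge c-C\big(\epsilon+\sqrt{H/H^*}\big).
$$
*For a coupon lottery with $K=1$, $M\ge3$ and distinct $r_a$, the MFE is unique and*
$$
\big\langle\|\rho_t-\rho^*\|^2\big\rangle\le C\big(\epsilon+\sqrt{H/H^*}\big).
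$$

**Theorem 2.** *For every $\epsilon>0$ there is $C_\epsilon$ with the following property. If $N\ge C_\epsilon$ and $H\ge C_\epsilon H^*$, there is a symmetric $\epsilon$-equilibrium with $\mathbb E[1-\rho_t(0)]\le\epsilon$ in every round.*

The two theorems together locate the transition.

**Corollary 3.** *Let $N\to\infty$, with $\delta,\eta,\kappa$ allowed to depend on $N$. If $H/H^*\to0$, every sequence of $o(1)$-equilibria has $\limsup\mathrm{Reg}\le0$ and $\liminf\mathrm{Part}>0$. If $H/H^*\to\infty$, some sequence of $o(1)$-equilibria has $\mathrm{Part}\to0$.*

Substituting for $\lambda$ gives the following cases.

| System | $\lambda$ | Critical order of $H$ |
|---|---|---|
| Permanent agents, no voiding | $0$ | $\log^2N$ |
| Regeneration with $\delta=1$, no voiding | $1/H$ | $\sqrt N$ |
| Fixed voiding probability $\kappa>0$ | at least $\kappa$ | $N$ |

All three systems have the same mean field game. That game therefore does not determine the range in which its own predictions are valid.

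## 4. Lottery Scheme

In this section we fix an action profile $\mathbf a$, with empirical distribution $\rho$, and consider one round. We take $N$ large.

Let $\chi_i$ consist of $y_i$ and the multiset of action–outcome pairs of the other members of the cluster of $i$. The first lemma says that a few slots are nearly independent.

**Lemma 4.**

*(a) We have $\mathbb P(y_i=1)=p_{a_i}(\rho)+O(1/N)$. If $i\ne j$ and $|f|\le1$, then $|\mathrm{Cov}(f(\chi_i),f(\chi_j))|\le C/N$.*

*(b) Let $S$ be a set of $k\le\sqrt N$ slots, and let $V$ be the union of the clusters meeting $S$. For $j\notin S$ and every pattern $y_S$,*
$$
\mathbb P(j\in V\mid y_S)\le Ck/N,\qquad |\mathbb P(y_j=1\mid y_S)-\mathbb P(y_j=1)|\le Ck/N .
$$

Call a slot *erased* if it is voided or its occupant departs. The *view* $Z$ consists of the voiding and departure marks of slots $2,\dots,N$, together with the outcomes of those that are not erased. It contains everything that the remaining agents in these slots learn in the round.

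**Lemma 5.** *If $\lambda>0$, there is a law $Q$ for the view, not depending on $a_1$, such that for all $a_1$ and $y_1$,*
$$
\mathrm{KL}\big(\mathbb P(Z\in\cdot\mid y_1)\,\big\|\,Q\big)\le\frac{C}{\lambda N}.
$$

When $\lambda=0$, the view determines $y_1$. However, a set of slots that wins exactly its share of the prizes is almost invisible to the rest.

**Lemma 6.** *Let $S^+$ be a set of $Mk$ slots, where $k\le N^{1/10}$. Condition on any pattern $y_{S^+}$ with exactly $Kk$ wins. The law of the outcomes outside $S^+$ is then within total variation distance $CkN^{-1/4}$ of their law in the system with $S^+$ removed.*

## 5. Influence of a Single Agent

Start from any date and any profile of private histories. Consider two runs in which slots $2,\dots,N$ use the same strategies, while slot $1$ uses two arbitrary strategies. Its occupant may be conditioned never to depart. We count rounds from the common starting date.

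**Theorem 7.** *If $f$ is $1$-Lipschitz on the simplex, the expectations in the two runs satisfy*
$$
|\mathbb Ef(\rho_n)-\mathbb E'f(\rho_n)|\le C\sqrt{(n+1)/H^*}\qquad(n\ge0).
$$

Each term of $H^*$ requires one lemma. For the first, define the *detached system*. In every round its view is drawn from the law $Q$ of Lemma 5. Independently, $y_1$ is drawn from its true law given the actions. In this system slot $1$ has no influence on the others.

**Lemma 8.** *Let $\lambda>0$. Record the actions in rounds $0,\dots,n$, and the views and the history of slot $1$ before round $n$. The laws of this record in the true and detached systems are within total variation distance $C\sqrt{n/(\lambda N)}$.*

For the second term, we show that a discrepancy can be made to grow by a factor $M$ only once in every $\Theta(\log N)$ rounds. Let $n_0=\lfloor\log N/(10\log(1/p_0))\rfloor$.

**Lemma 9.** *Suppose two runs have the same private histories and strategies outside a set $S\ni1$ of $k\le N^{1/10}$ slots. Their next $n_0$ rounds can be coupled so that, with probability at least $1-CN^{-1/10}$, they agree outside a set of $Mk$ slots containing $S$.*

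The proof gives each slot in $S$ a group of $M-1$ random companions whose luck exactly offsets its own. Over $n_0$ rounds such luck is common enough that planting it is undetectable. Lemma 6 then hides the whole group.

## 6. Collusive Equilibrium

Fix $\epsilon\in(0,1/10]$, and put $m=\lceil1/\epsilon\rceil$ and $\omega=1/(100m)$. Time is divided into *seasons* of $m$ *epochs*. An epoch has $L=T+A$ rounds: a review of length $T$, followed by an audit of length $A$.

The strategy also uses constants $s$ and $b$ that depend on $\epsilon$, and integers $W,B=O_\epsilon(\log N)$. Put
$$
\bar q=(1-\kappa)q,\qquad \psi(x)=\max\{-1,\min\{1,x/b\}\}.
$$

### 6.1 Strategy

**Ledger Rule:** Each agent keeps an account $x$, set to zero on entry and at the start of each epoch. She plays action $1$ with probability $s(1-\psi(x))$, and action $0$ otherwise. After round $t$ of the epoch she updates
$$
x\leftarrow\gamma_tx+z-\bar q,\qquad
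\gamma_t=\begin{cases}1,&0\le t<T,\\ 1+1/B,&T\le t<L.\end{cases}
$$

**Alarm Level:** A *reading* is the average of her own $\psi(x)$ over a window of $W$ consecutive rounds in one epoch. Her *alarm level* is her largest absolute reading so far in the season.

**Punishment:** A *veteran* is an agent present since the season began. At the end of epoch $k$, a veteran whose alarm level exceeds
$$
h_k=\tfrac1{20}(2-k/m)
$$
switches to independent play of a fixed MFE $\rho^*$ for the rest of the season. All other agents follow the ledger rule. Everything is reset between seasons.

### 6.2 Detection of a Deviation

Agents in deficit try slightly harder, so the lottery equalizes the accounts. A deviator's gain becomes a small common deficit, and the interest charged during the audit makes it visible. Equalization also keeps accounts small, so a departure removes little from the total.

**Lemma 10.** *There is $C_\epsilon$ such that, if $N\ge C_\epsilon$ and $H\ge C_\epsilon H^*$, the parameters can be chosen with*
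$$
s\le\epsilon,\qquad A\le\epsilon T/2,\qquad mL\le\epsilon H,
$$
*and with the following property. Let $I$ be the set of all slots, or of all slots except $1$. Suppose the slots in $I$ follow the ledger rule during an epoch, and any remaining slot behaves arbitrarily. Given the past, with probability at least $1-\epsilon^2$ the agents of $I$ who are present throughout the epoch satisfy:*

*(a) Either each has a reading of absolute value above $1/10$, or their readings in every window differ by at most $2\omega$.*

*(b) If $I$ contains all slots, every reading has absolute value at most $1/20$.*

*(c) If $1\notin I$ and $\sum_{t<T}(z_{1,t}-\bar q)\ge4\epsilon T$, the first alternative in (a) holds.*

The thresholds $h_k$ fall by more than $2\omega$ per epoch. Hence a deviator cannot keep the population divided by steering the readings to a threshold.

## 7. Conclusion

For risk-neutral agents who observe only their own prizes, we found the horizon at which a lottery nudge becomes vulnerable to collusion in approximate equilibrium. It is governed by the rate at which outcomes leave the population's memory, a quantity absent from the mean field game. Regeneration protects the nudge up to lifetimes of order $\sqrt N$, and secret voiding extends this to order $N$.

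Our constants depend on the cluster size and are not calibrated for applications. It remains open whether exact equilibria can collude at the same horizon, and whether Theorem 2 extends to prospect-theoretic preferences.

## APPENDIX

## A. Properties of the Lottery

**Proof of Lemma 4**

(a) Sampling $M-1$ opponents without replacement differs from sampling from $\rho$ by $O(1/N)$ in total variation. This gives the first claim.

Slot $j$ lies outside the cluster of $i$ with probability $1-O(1/N)$. Given such a cluster and its outcomes, the opponents of $j$ are a uniform sample from the remaining slots. The conditional law of $\chi_j$ is thus within $O(1/N)$ of its unconditional law. This gives the covariance bound.

(b) Every pattern $y_S$ has positive probability, because the members of $S$ can lie in different clusters.

Fix $j'\notin S\cup\{j\}$. Exchanging $j$ and $j'$ maps the partitions with $j\in V$, $j'\notin V$ bijectively to those with $j'\in V$, $j\notin V$. It changes one member of one cluster meeting $S$. The probability that this cluster agrees with $y_S$ is either zero before and after the exchange, or in $[p_0,1]$ before and after. Hence
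$$
\mathbb P(j\in V,\ j'\notin V\mid y_S)\le p_0^{-1}\,\mathbb P(j'\in V\mid y_S).
$$
Summing over $j'$ gives $(N-Mk)\,\mathbb P(j\in V\mid y_S)\le Mk/p_0$.

Given $V\not\ni j$ and the outcomes in $V$, the opponents of $j$ are a uniform sample from outside $V$. This differs from the unconditional sample by $O(k/N)$, which proves the last claim. ∎

**Proof of Lemma 5**

Let $a^*$ be a most common action among slots $2,\dots,N$. Let $Q$ be the law of the round when slot $1$ plays $a^*$. The marks have the same law in both rounds and are independent of the lottery, so we condition on them. Let $E$ consist of slot $1$ and the other erased slots that play $a^*$.

The law of the partition and all outcomes, given the actual $a_1$ and $y_1$, has a density with respect to $Q$. Only the cluster of slot $1$ contributes to it. By symmetry of the lottery, the density has the form $\varphi(\chi_1)$, with $0\le\varphi\le p_0^{-2}$. The density of the view is therefore $\mathbb E_Q[\varphi(\chi_1)\mid Z]$.

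Permuting the slots in $E$ preserves $Q$ and leaves $Z$ unchanged. Consequently,
$$
\mathbb E_Q[\varphi(\chi_1)\mid Z]=\mathbb E_Q\Big[\frac1{|E|}\sum_{i\in E}\varphi(\chi_i)\ \Big|\ Z\Big].
$$
Relative entropy is at most the variance of the density. By Jensen's inequality and Lemma 4(a), that variance is at most $C/|E|+C/N$.

Finally, $|E|-1$ is binomial with parameters $n^*$ and $\lambda$, where $n^*+1\ge N/|\mathcal A|$. Thus $\mathbb E[1/|E|]\le1/((n^*+1)\lambda)\le|\mathcal A|/(\lambda N)$. Averaging over the marks proves the lemma. ∎

**Proof of Lemma 6**

Both laws are invariant under permutations of slots outside $S^+$ that play the same action. It suffices to compare the vectors that count wins by action.

In the conditioned round, draw the union $V$ of the clusters meeting $S^+$, together with its outcomes. Put $D=V\setminus S^+$. Independently, draw the round with $S^+$ removed, and let $V'$ be the union of its clusters that meet $D$.

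Complete the conditioned round as follows. Copy the clusters and outcomes of the second round outside $V'$, and run a fresh round on $V'\setminus D$. Given $D$, the resulting partition of $V^c$ has a permutation-invariant law and is therefore uniform. Its outcomes also have the correct law.

The two count vectors are now $w+u$ and $w+u'$, where $u,u'$ count the wins in $V'$. Given everything inside $S^+\cup V'$, the vector $w$ comes from an ordinary round on the remaining slots. Since $S^+$ has exactly $Kk$ wins, the coordinates of $u-u'$ sum to zero. Also $\|u-u'\|_1\le Ck$.

Call an action rare if fewer than $\sqrt N$ slots play it. By Lemma 4(b), each slot belongs to $D$ with probability $O(k/N)$. The same bound follows for $V'$. So $V'$ contains a rare action with probability $O(kN^{-1/2})$.

Otherwise $u-u'$ is a sum of at most $Ck$ vectors $\pm(\mathbf e_a-\mathbf e_{a^*})$, where $a^*$ is a most common action and $a\ne a^*$ is not rare. It remains to show that
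$$
d_{\rm TV}(w,\ w+\mathbf e_a-\mathbf e_{a^*})\le CN^{-1/4}. \tag{2}
$$

Among the remaining slots, $n_a\ge\sqrt N/2$ play $a$, and at least $cN$ play $a^*$. The number of $a$-players who share a cluster with an $a^*$-player has mean at least $cn_a$. Its variance is at most $Cn_a$ by Lemma 4(a).

Choose one pair of an $a$-player and an $a^*$-player in each cluster containing both. Given the partition, these pairs independently have exactly one winner with probability at least $p_0$. By Chebyshev's inequality, at least $c\sqrt N$ pairs do so, except with probability $O(N^{-1/2})$.

Condition on the partition, on which pairs have exactly one winner, and on all outcomes outside those pairs. Then $w$ is a fixed vector plus $Y(\mathbf e_a-\mathbf e_{a^*})$. Here $Y$ is a sum of independent Bernoulli variables with parameters in $[p_0,1-p_0]$. Such a sum is unimodal, so $d_{\rm TV}(Y,Y+1)$ equals its largest atom. That atom is $O((\mathrm{Var}\,Y)^{-1/2})$, which proves (2). ∎

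## B. Influence and Mean Field Regret

**Proof of Lemma 8**

The record determines the private history of every current agent. Given the record, the next actions therefore have the same law in both systems. So does the next outcome of slot $1$. By Lemma 5, the next view adds at most $C/(\lambda N)$ to the relative entropy. The chain rule and Pinsker's inequality finish the proof. ∎

**Proof of Lemma 9**

*Planting.* Split $S^c$ into $(M-1)k$ groups $G_l$, each of size at least $cN/k$. Assign $M-1$ groups to each $i\in S$. In round $t$, give these groups target outcomes $y^\circ_{l,t}$ as follows: one has target $1-y_{i,t}$, another $K-1$ have target $1$, and the rest have target $0$.

Let $P$ be the law of the first run over the next $n_0$ rounds. For $\mathbf j=(j_l)\in\prod_lG_l$, define $P_{\mathbf j}$ by modifying each lottery. Draw $y_S$ from its true law given the actions. Then draw the other outcomes conditionally on $y_S$ and on $y_{j_l,t}=y^\circ_{l,t}$ for all $l$. Voiding, departures and strategies are unchanged.

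*Planting is undetectable.* Put $\pi_t(j,y)=\mathbb P(y_{j,t}=y\mid\mathbf a_t)\ge p_0$, and
$$
\Lambda_l(j)=\prod_{t<n_0}\frac{\mathbf 1\{y_{j,t}=y^\circ_{l,t}\}}{\pi_t(j,y^\circ_{l,t})},\qquad
\bar\Lambda_l=\frac1{|G_l|}\sum_{j\in G_l}\Lambda_l(j).
$$
Apply Lemma 4(b) successively to the slots $j_l$ in each round. This gives, uniformly,
$$
\frac{dP_{\mathbf j}}{dP}=\big(1+O(n_0k^2/N)\big)\prod_l\Lambda_l(j_l).
$$
The uniform mixture $\bar P$ of the laws $P_{\mathbf j}$ thus has density $(1+O(n_0k^2/N))\prod_l\bar\Lambda_l$.

Conditioning round by round, Lemma 4(b) also shows that $\mathbb E_P\Lambda_l(j)$ and $\mathbb E_P[\Lambda_l(j)\Lambda_l(j')]$ equal $1+O(n_0k/N)$ for $j\ne j'$. Moreover, $\Lambda_l(j)\le p_0^{-n_0}\le N^{1/10}$. Hence
$$
\mathbb E_P(\bar\Lambda_l-1)^2\le C\big(n_0+N^{1/10}\big)k/N\le CN^{-4/5}.
$$
Except with probability $O(N^{-3/10})$, every $\bar\Lambda_l$ is within $N^{-1/5}$ of $1$. On that event the density of $\bar P$ is $1+O(N^{-1/10})$. Therefore
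$$
d_{\rm TV}(P,\bar P)=\mathbb E_P(1-d\bar P/dP)_+\le CN^{-1/10}.
$$
The same holds for the second run.

*Planting isolates the discrepancy.* Under $P_{\mathbf j}$, the set $S^+=S\cup\{j_l\}_l$ has exactly $Kk$ wins in every round. Apply Lemma 6 in each round. The history outside $S^+$ is then within distance $Cn_0kN^{-1/4}\le CN^{-1/10}$ of the history of the system with $S^+$ removed.

That last law is the same for both runs. We can therefore couple the two mixtures, using the same $\mathbf j$, so that they agree outside $S^+$ except with probability $O(N^{-1/10})$. Composing with maximal couplings of each run to its mixture proves the lemma. ∎

**Proof of Theorem 7**

Bounded $N$ is covered by enlarging $C$.

If $\lambda>0$, the actions of slots $2,\dots,N$ have the same law in the two detached systems. Slot $1$ contributes $O(1/N)$ to $\rho_n$. Lemma 8 therefore bounds the difference by $C\sqrt{(n+1)/(\lambda N)}$.

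For any $\lambda$, apply Lemma 9 over $\lfloor\log N/(10\log M)\rfloor$ successive blocks, starting with $S=\{1\}$. This is legitimate because the profile of private histories is a Markov process. Except with probability $O(N^{-1/10}\log N)$, the runs differ in at most $N^{1/10}$ slots during these blocks.

The difference is thus $O(N^{-1/20})$ for $n\le c\log^2N$, and it is always $O(1)$. In both cases it is at most $C\sqrt{(n+1)/\log^2N}$. Taking the better of the two bounds proves the theorem. ∎

**Proof of Theorem 1**

Fix an action $a$, and put $f_{i,t}=U_a(\rho_t)-U_{a_{i,t}}(\rho_t)$. Let $\mathcal E_{i,\tau,n}$ be the event that the occupant of slot $i$ in round $\tau+n$ entered at date $\tau$.

This agent can deviate to always playing $a$. By Lemma 4(a) and Theorem 7, her expected payoff after $n$ rounds then rises by at least
$$
\mathbb E[f_{i,\tau+n}\mid\mathcal E_{i,\tau,n}]-C\sqrt{(n+1)/H^*}.
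$$
Jensen's inequality gives $(1-\beta)\sum_n\beta^n\sqrt{n+1}\le\sqrt H$. Hence
$$
(1-\beta)\sum_n\beta^n\,\mathbb E[f_{i,\tau+n}\mid\mathcal E_{i,\tau,n}]\le\epsilon':=\epsilon+C\sqrt{H/H^*}. \tag{3}
$$

We have $\mathbb P(\mathcal E_{i,\tau,n})=\eta_\tau(1-\eta)^n$, where $\eta_0=1$ and $\eta_\tau=\eta$ for $\tau\ge1$. Multiply (3) by $H\delta^\tau\eta_\tau$.

If $\delta<1$, summing over $\tau$ gives $\sum_t\delta^t\,\mathbb Ef_{i,t}\le\epsilon'/(1-\delta)$. If $\delta=1$, sum over $\tau<t_0$. The terms with $\tau+n\ge t_0$ have total weight at most $H$, so $\sum_{t<t_0}\mathbb Ef_{i,t}\le\epsilon'(t_0+H)+CH$. In both cases, averaging over $i$ gives $\mathrm{Reg}\le\epsilon'$.

By (1) and Lipschitz continuity, $U_1(\rho)-\rho\cdot U(\rho)\ge c-C(1-\rho(0))$. This gives the bound on participation.

For the single-prize coupon lottery, put $F_\rho(x)=\sum_a\rho(a)e^{-r_ax}$. Representing the draw by exponential clocks gives
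$$
p_a(\rho)=\int_0^\infty r_ae^{-r_ax}F_\rho(x)^{M-1}\,dx .
$$
Let $d=\rho-\rho^*$, $D=F_\rho-F_{\rho^*}$ and $F=F_{\rho^*+ud}$ for $u\in[0,1]$. Since $D(0)=0$, integration by parts yields
$$
\frac{\partial}{\partial u}\,d\cdot p(\rho^*+ud)=-(M-1)\int_0^\infty DD'F^{M-2}
=\binom{M-1}{2}\int_0^\infty D^2F^{M-3}F' .
$$
We have $F\ge e^{-r_{\max}x}$ and $-F'\ge r_{\min}e^{-r_{\max}x}$. The functions $e^{-r_ax}$ are linearly independent. So for $M\ge3$ the right side is at most $-c\|d\|^2$.

Integrating over $u$ and using $d\cdot U(\rho^*)\le0$, we obtain
$$
(\rho^*-\rho)\cdot U(\rho)\ge c\|\rho-\rho^*\|^2 .
$$
If $\rho$ is an MFE, the left side is nonpositive, which proves uniqueness. Taking $\rho=\rho_t$ and averaging gives $c\langle\|\rho_t-\rho^*\|^2\rangle\le\mathrm{Reg}$. ∎

## C. Existence of the Collusive Equilibrium

**Proof of Lemma 10**

Number the rounds of the epoch $0,\dots,L-1$. Let $\mathcal F_t$ contain everything before round $t$, and let $x_{i,t}$ be the account in slot $i$ at that time. We write $x_{i,L}$ for the account just before the reset. Bars on $x$ and $\psi$ denote averages over $I$. "With high probability" means with probability $1-o(1)$ as $N\to\infty$, uniformly for fixed $\epsilon$.

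*Step 1: Parameters.* Let $g_0=p_1(\mathbf e_0)-q$, which is positive by (1), and let $g=(1-\kappa)g_0$. Suppose one member of a cluster plays $1$ and the rest play $0$. That member wins with probability $q+g_0$, and each other member with probability $q-g_0/(M-1)$.

The cluster of a given $i\in I$ contains a slot outside $I$ with probability $O(1/N)$. It contains two members of $I$ playing $1$ with probability $O(s^2)$. Hence
$$
\mathbb E[z_{i,t}\mid\mathcal F_t]-\bar q=-gs\big(\psi(x_{i,t})-\bar\psi_t\big)+O(s^2+1/N). \tag{4}
$$
Choose $s\le\epsilon$ so small that, for $N\ge s^{-2}$, the error in (4) plus $s^2$ is at most $g_0s\omega/8\le gs\omega/4$. Set
$$
\mu=\frac{g_0s}{10},\qquad \alpha_1=\frac\mu8,\qquad \alpha_2=\frac{\alpha_1}{16},\qquad R=\frac{4\log N}{\alpha_1},
$$
$$
C_1=10^5\epsilon^{-4},\qquad b=\max\Big\{C_1+1,\ \frac{600}{\alpha_2^2\mu}\Big\}.
$$
Let $W$ be a sufficiently large constant multiple of $\log N$, as required in Step 3. Let $B=\lceil\max\{200W,R/s^2\}\rceil$. Step 2 gives a constant $C_2$ that depends only on $s$, $b$ and the game. Put
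$$
T=\big\lceil C_1(\kappa N+C_2\eta N)+C_3\log^2N\big\rceil ,
$$
and let $A$ be the least nonnegative integer with $(1+1/B)^A\ge bN/(\epsilon T)$.

We have $A\le1+2B\log(bN/\epsilon)=O_\epsilon(\log^2N)$. So we can choose $C_3$ to ensure $A\le\epsilon T/2$. Since $T=O_\epsilon(H^*)$, a large $C_\epsilon$ ensures $mL\le\epsilon H$.

From $\eta N\le H\le1/\eta$ we get $\eta\le N^{-1/2}$. For large $N$ it follows that $T\le bN$, and so
$$
\frac{bN}{\epsilon T}\le(1+1/B)^A\le\frac{2bN}{\epsilon T},\qquad \eta L\le\frac\epsilon{10},\qquad L\le N^2. \tag{5}
$$

*Step 2: Accounts remain small.* Call time $t$ regular if
$$
|\bar x_t|\le\frac b5,\qquad \max_{i\in I}|x_{i,t}|\le R,\qquad \frac1{|I|}\sum_{i\in I}(|x_{i,t}|-b)_+\le\frac b{100}.
$$
Let $\sigma$ be the first irregular time, or $L$ if that is smaller. For $t<\sigma$,
$$
|\bar\psi_t-\bar x_t/b|\le1/100,\qquad|\bar\psi_t|\le1/4 . \tag{6}
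$$

Write $x'_{i,t}=\gamma_tx_{i,t}+z_{i,t}-\bar q$ for the updated account before a possible departure. For $t<\sigma$ we have $|x'_{i,t}-x_{i,t}|\le2$. By (4) and $R/B\le s^2$,
$$
\Big|\mathbb E[x'_{i,t}-x_{i,t}\mid\mathcal F_t]+gs\big(\psi(x_{i,t})-\bar\psi_t\big)\Big|\le gs\omega/4 . \tag{7}
$$
By (6), an account with $|x_{i,t}|\ge b/2$ has drift at least $\mu$ toward zero. A departure can only reduce its absolute value. Use $e^u\le1+u+u^2$ for $|u|\le1$. For $\alpha\in\{\alpha_1,\alpha_2\}$ and $t<\sigma$, this gives
$$
\mathbb E\big[e^{\alpha|x_{i,t+1}|}\mid\mathcal F_t\big]\le(1-\alpha\mu/2)\,e^{\alpha|x_{i,t}|}+2e^{\alpha b/2}. \tag{8}
$$
By induction,
$$
\mathbb E\big[e^{\alpha_1|x_{i,t}|};\,t\le\sigma\big]\le 4e^{\alpha_1b/2}/(\alpha_1\mu).
$$
This supplies $C_2$ with $\mathbb E[(x'_{i,t})^2;\,t<\sigma]\le C_2$. It also gives $\mathbb P(|x_{i,t}|>R,\ t\le\sigma)=O_\epsilon(N^{-4})$. By a union bound, the second regularity condition holds through time $\sigma$ with high probability.

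Let $\Phi_t$ be the average of $e^{\alpha_2|x_{i,t}|}$ over $I$. Given $\mathcal F_t$, a round is generated by a uniform permutation and $O(N)$ independent variables. A transposition, or a change of one variable, affects at most $2M$ accounts. Since $e^{\alpha_2R}=N^{1/4}$, it changes $\Phi_{t+1}$ by $O(N^{-3/4})$ when $t<\sigma$.

The bounded differences inequality for permutations and independent variables [McDiarmid 1989] bounds the probability of a deviation $u$ by $\exp(-cu^2/(Nd^2))$ when each such change is at most $d$. So $\Phi_{t+1}$ exceeds its conditional mean by more than $1$ with probability at most $e^{-c\sqrt N}$.

By (8), with high probability $\Phi_t\le6e^{\alpha_2b/2}/(\alpha_2\mu)$ for all $t\le\sigma$. Then
$$
\frac1{|I|}\sum_{i\in I}(|x_{i,t}|-b)_+\le\frac{e^{-\alpha_2b}\Phi_t}{\alpha_2}\le\frac6{\alpha_2^2\mu}\le\frac b{100}.
$$
We conclude that, with high probability,
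$$
|\bar x_\sigma|>b/5\qquad\text{or}\qquad\sigma=L. \tag{9}
$$

*Step 3: Readings agree.* Consider a window contained in $[0,\sigma)$ and an agent present throughout the epoch. Her increments $x'_{i,t}-x_{i,t}$ over the window telescope to at most $2R+2$ in absolute value. For a large enough constant in $W$, this is at most $gs\omega W/4$.

By Azuma's inequality, the martingale part of the sum exceeds $gs\omega W/4$ in absolute value with probability at most $2\exp(-(gs\omega)^2W/32)$. We choose $W$ so that this is at most $N^{-4}$. Now use (7) and a union bound over slots and windows. With high probability,
$$
\Big|\text{reading}-\frac1W\sum_{t\in\text{window}}\bar\psi_t\Big|\le\omega \tag{10}
$$
for all such agents and windows.

*Step 4: Conservation.* Put $X_t=\sum_{i\in I}x_{i,t}$. Let $d_t=z_{1,t}-\bar q$ if $1\notin I$, and $d_t=0$ otherwise. Let $\xi_{i,t}$ indicate that the occupant of slot $i$ stays after round $t$. Then
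$$
X_{t+1}=(1-\eta)(\gamma_tX_t-d_t)+\nu_t, \tag{11}
$$
where
$$
\nu_t=(1-\eta)\Big(\sum_{i=1}^Nz_{i,t}-N\bar q\Big)+\sum_{i\in I}(\xi_{i,t}-1+\eta)\,x'_{i,t}.
$$
Exactly $Nq$ slots win, whatever the actions. So, given $\mathcal F_t$, the sum $\sum_iz_{i,t}$ is binomial with parameters $Nq$ and $1-\kappa$. It follows that $\nu_t$ is a martingale difference. Its two terms are orthogonal, and
$$
\mathbb E[\nu_t^2;\,t<\sigma]\le\kappa N+C_2\eta N\le T/C_1 .
$$

By Hoeffding's inequality, $|\nu_t|\le N^{3/4}$ for all $t<\sigma$ with high probability. For large $N$ and $t<\sigma$, (11) then gives
$$
|\bar x_{t+1}-\bar x_t|\le b/B+\eta b+2N^{-1/4}\le b/(100W). \tag{12}
$$

Let $\Gamma_t=\prod_{u<t}(1-\eta)\gamma_u$. Solving (11),
$$
\frac{X_t}{\Gamma_t}=\sum_{u<t}\frac{\nu_u}{\Gamma_{u+1}}-\sum_{u<t}\frac{(1-\eta)d_u}{\Gamma_{u+1}}. \tag{13}
$$
By (5), $\sum_{u<L}\Gamma_{u+1}^{-2}\le4T$. Apply the martingale maximal inequality to the first sum in (13), stopped at $\sigma$. With probability at least $1-0.4\epsilon^2$, its absolute value is at most $\epsilon T/100$ for all $t\le\sigma$.

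*Step 5: Conclusions.* For large $N$, the events of Steps 2–4 hold together with probability at least $1-\epsilon^2$. We work on their intersection.

Suppose $|\bar x_\sigma|>b/5$. By (12) and $\bar x_0=0$, we have $\sigma\ge W$. Throughout $[\sigma-W,\sigma)$, the mean $\bar x_t$ has one sign and absolute value above $0.19b$. By (6) and (10), every reading on this window exceeds $1/10$ in absolute value. If instead $|\bar x_\sigma|\le b/5$, then $\sigma=L$ by (9), and (10) covers every window. This proves (a).

If $I$ contains all slots, (5) and (13) give $|\bar x_t|\le b/50$ for $t\le\sigma$. So $\sigma=L$, and every absolute reading is at most $0.03+\omega\le1/20$. This proves (b).

For (c), suppose that $|\bar x_\sigma|\le b/5$, so that $\sigma=L$. The weights $(1-\eta)/\Gamma_{u+1}$ lie in $[1,1+\epsilon]$ during the review and in $[0,2]$ during the audit. The second sum in (13) at $t=L$ is therefore at least
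$$
4\epsilon T-\epsilon T-2A\ge2\epsilon T .
$$
Hence $X_L\le-\epsilon T\,\Gamma_L\le-bN/2$, a contradiction. Thus $|\bar x_\sigma|>b/5$, and the first alternative in (a) holds. ∎

**Proof of Theorem 2**

We show that the strategy of Section 6 gives the theorem with $O(\epsilon)$ in place of $\epsilon$. Rescaling $\epsilon$ then suffices. Each season starts afresh, so we first consider one season.

*Prescribed play.* By Lemma 10(b), nobody switches during the season with probability at least $1-m\epsilon^2\ge1-2\epsilon$. Thus $\mathbb E[1-\rho_t(0)]\le2s+2\epsilon\le4\epsilon$ in every round.

By symmetry each slot wins with probability $q$, so its expected payoff is $q-O(\epsilon)$ per round. An agent departs during the season with probability at most $\eta mL\le\epsilon$. Conditioning on her staying therefore changes this payoff by only $O(\epsilon)$.

*Deviations.* Let the agent in slot $1$ stay and behave arbitrarily. Below, "veteran" refers to the other slots. Let $k^*$ be the first epoch at whose end a veteran switches, with $k^*=m$ if there is none.

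Lemma 10 applies to every epoch $k\le k^*$. With probability at least $1-3\epsilon$, its conclusions hold in all these epochs and some veteran survives the season. Call this event $\mathcal G$.

On $\mathcal G$, the first alternative in Lemma 10(a) fails in every epoch $k<k^*$, since it would cause a switch. By part (c), the deviator's total payoff in such an epoch is at most $qL+O(\epsilon L)$. The veterans' readings in these epochs also agree within $2\omega$.

Suppose that $k^*<m$. If the first alternative holds in epoch $k^*$, all veterans switch at once. Otherwise their alarm levels differ by at most $2\omega$, and one of them exceeds $h_{k^*}$. All of them then exceed $h_{k^*}-2\omega>h_{k^*+1}$. Alarm levels never fall within a season. So in either case all remaining veterans have switched by the end of epoch $k^*+1$.

Consider the rounds before all remaining veterans have switched. On $\mathcal G$, they consist of the epochs $k<k^*$ and at most two further epochs. The deviator's payoff in excess of $q$, summed over these rounds, is therefore at most $O(\epsilon mL+L)=O(\epsilon mL)$. The complement of $\mathcal G$ adds $O(\epsilon mL)$ in expectation.

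In every later round, the veterans play $\rho^*$ independently. Whether a round is of this kind is determined by the past. The deviator's conditional expected payoff in it is at most
$$
\max_aU_a(\rho^*)+O(\text{fraction of other slots without a veteran}).
$$
The first term equals $q-\theta\cdot\rho^*\le q$. The fraction has expectation at most $\eta mL\le\epsilon$. Thus, given any past, her expected average payoff over the season is at most $q+O(\epsilon)$.

*Discounting.* Within a season, the discount weights differ by a factor of at least $\beta^{mL}\ge1-\epsilon$. The season in which an agent enters has total weight at most $(1-\beta)mL\le\epsilon$. Her value is therefore at least $q-O(\epsilon)$ under the prescribed strategy, and at most $q+O(\epsilon)$ under any other strategy. ∎
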